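\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\sFDR}{\operatorname{sFDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}

\title{Short proofs for the stable false discovery rate}
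\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several analyses of one data set can each control the false discovery rate
(FDR) and still disagree. \citet{R26} showed that weighting, averaging, and
rescaling their selections yields a graded report that controls the
\emph{stable FDR}. We give a self-contained proof of this theorem in its
general form. The rescaling is division by a number $t$, and its validity is
the scalar identity $t\vee s=1\vee s$, where $s$ is the mass of the average.
One argument then covers the elementary wrapper, the continuous lift, and the
continuity of that lift. We also prove the guarantees for Stable-BH,
Stable-eBH, and stable knockoffs without citing any FDR theorem. The original
lifting proof is already short, so the gain in that step is modest. The
largest gain is for knockoffs. Flipping one sign turns the knockoff weights
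into the normalized indicator of an explicit set, which gives the required
bound with no martingale, binomial calculation, or comparison of
leave-one-out thresholds.
\end{abstract}

\section{Introduction}

An analyst who changes a test statistic, a random seed, or a nominal level
will usually obtain a different list of discoveries. \citet{R26} proposes to
summarize such lists by giving each hypothesis a number in $[0,1]$, and to
judge the summary by the expected share that goes to true nulls. This error
rate is the stable FDR.

The main result of that paper is that perturbing, averaging, and lifting
preserves error control. It appears in two forms: an exact identity for an
elementary wrapper (Algorithm~1 there), and a bound for a continuous lift of
an arbitrary mixture of runs (Theorem~B.2 there). The paper builds three
procedures on it: Stable-BH, Stable-eBH, and stable knockoffs (Theorem~6.1,
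Section~9.1, and Theorem~10.2 there).

We prove both forms and all three procedure guarantees at full strength,
including continuity and the binary limits. The proofs rest on three
observations.
\begin{enumerate}
\item Dividing a vector of mass $s$ by $t$ and then normalizing divides it by
$t\vee s$.
\item A nonincreasing sequence has at most one fixed point. This gives the
bound for the Benjamini--Hochberg (BH) procedure under positive dependence.
\item Flipping a selected knockoff score moves the ``$+1$'' in the threshold
rule from the negative count to the positive count.
\end{enumerate}
The main theorem needs only the first. Section~\ref{sec:discussion} states
how much each observation saves.

\paragraph{Related work.}
The error rate, the lifts, the procedures, and their guarantees are due to
\citet{R26}. Our averaging step is linearity of expectation, as it is there.
Weighted selection frequencies appear in \citet{Dai23}, \citet{RB24}, and
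\citet{IWR24}. The bound for BH \citep{BH95} under positive dependence is due
to \citet{BY01}. The shortest proof we know is the telescoping argument of
\citet{FDR09}, presented by \citet{W22}, and we recast it as a coupling. For
e-BH we repeat the argument of \citet{WR22}.

For knockoffs \citep{BC15,CFJL18}, \citet{R26} follows the supermartingale
proof of \citet{BC15}. The closest precedent for our proof is the
leave-one-out argument of \citet{BCS20}, recently used by \citet{Z26}. The
idea of flipping one null sign at a time is theirs. They use a threshold for
each feature and a separate lemma showing that the relevant thresholds
coincide. We write down the common threshold directly, which removes that
lemma and gives an exact identity. We do not know an earlier statement of
this identity. Auxiliary thresholds that agree with the actual one on the
rejection event are also used for conformal e-values \citep{LR24}.
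\citet{LBSR26} treat competition-based tests through compound p-values.

\paragraph{Paper outline.}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} proves the
main theorem. Sections~\ref{sec:bh} and~\ref{sec:kn} treat the three
procedures. Section~\ref{sec:discussion} compares the proofs with earlier
ones.

\section{Allocations, certificates, and lifts}\label{sec:setup}

Fix a law for the data, with true-null set $N\subseteq[m]=\{1,\ldots,m\}$.
The law is arbitrary, so each bound holds throughout any model in which its
assumptions hold. All maps are assumed measurable. For $d\in[0,\infty)^m$,
put
\[
 s(d)=\sum_i d_i,\qquad v(d)=\max_i d_i,\qquad
 \pi(d)=\frac{d}{1\vee s(d)}.
\]
For sets $r,S\subseteq[m]$, put $\FDP_S(r)=|r\cap S|/(1\vee|r|)$. A random
set $R$ has $\FDR(R)=\E[\FDP_N(R)]$.

\begin{definition}[Stable FDR]
An \emph{allocation} is a random vector $A\in[0,1]^m$. Its stable FDR is
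$\sFDR(A)=\E[\sum_{i\in N}\pi_i(A)]$.
\end{definition}

\begin{definition}[Runs and certificates]
A \emph{run} is a random set $R\subseteq[m]$ with a random weight
$\Omega\geq0$, defined jointly with the data $X$. Its \emph{certificate} is
the vector $D$ with
\[
 D_i=\E[\Omega\one\{i\in R\}\mid X],
\]
which is assumed finite almost surely, as in \citet{R26}.
\end{definition}

A finite batch $(R_b,\Omega_b)_{b\leq B}$ with arbitrary dependence is a
special case. Include the whole batch in $X$, and let the run be the member
picked by an independent uniform index. Then
$D_i=B^{-1}\sum_b\Omega_b\one\{i\in R_b\}$.

\begin{definition}[Ramps and lifts]
A \emph{ramp} is a function $g:[0,\infty)\to[0,1]$ that vanishes on $[0,1)$.
With $s=s(d)$ and $v=v(d)$, its \emph{lift} is
\[
 \cL_g(d)=\{1-g(s)\}\frac{d}{1\vee s}+g(s)\frac dv\quad(d\neq0),
 \qquad \cL_g(0)=0.
\]
\end{definition}

\citet{R26} uses two ramps. The elementary wrapper corresponds to the step
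$g(s)=\one\{s\geq1\}$. The continuous lift of width $\rho>0$ corresponds to
$g_\rho(s)=u^2(3-2u)$, where $u$ is $(s-1)/\rho$ clipped to $[0,1]$.

\section{The wrapper and the continuous lift}\label{sec:main}

Say that $i$ is \emph{always selected} when $\Prob(i\in R\mid X)=1$, and
\emph{never selected} when this probability is zero.

\begin{theorem}[Averaging and lifting]\label{thm:main}
For every run and every ramp, $A=\cL_g(D)$ is an allocation with
\begin{equation}\label{eq:main}
 \pi(A)=\pi(D),\qquad \sFDR(A)\leq\E\bigl[\Omega\,|R\cap N|\bigr].
\end{equation}
The bound is an equality if $\Omega|R|\leq1$. Almost surely, never-selected
indices receive zero, and always-selected indices receive one when
$g(s(D))=1$. The map $(d,\rho)\mapsto\cL_{g_\rho}(d)$ is continuous on
$[0,\infty)^m\times(0,\infty)$.
\end{theorem}

\begin{proof}
If $g(s)>0$, then $v\geq s/m\geq1/m$. So for every $d$, including $d=0$,
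\begin{equation}\label{eq:t}
 \cL_g(d)=\frac dt,\qquad
 \frac1t=\frac{1-g(s)}{1\vee s}+\frac{g(s)}{v\vee m^{-1}}.
\end{equation}
For $g=g_\rho$ this formula is continuous in $(d,\rho)$. The number $t$ is a
weighted harmonic mean of two points of $[v,1\vee s]$, and $t=1$ when $s<1$.
Hence
\begin{equation}\label{eq:scalar}
 t\geq v,\qquad t\vee s=1\vee s.
\end{equation}
The first relation puts $d/t$ in $[0,1]^m$. The second gives
$\pi(d/t)=d/(t\vee s)=\pi(d)$. Therefore
\[
 \sFDR(A)=\E\sum_{i\in N}\pi_i(D)\leq\E\sum_{i\in N}D_i
 =\E\bigl[\Omega\,|R\cap N|\bigr],
\]
with equality if $s(D)=\E[\Omega|R|\mid X]\leq1$. A never-selected index has
$D_i=0$. An always-selected index has $D_i=\E[\Omega\mid X]=v(D)$, and
$g(s)=1$ gives $t=v$.
\end{proof}

The two forms in \citet{R26} are two choices of weight.

\begin{corollary}[The wrapper and the continuous lift]\label{cor:main}
Fix $\alpha\in(0,1)$.
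\begin{enumerate}[label=(\roman*)]
\item For a batch $R_1,\ldots,R_B$, take $\Omega_b=1/(1\vee|R_b|)$ and the
step ramp. Then
\[
 \sFDR(A)=\frac1B\sum_{b=1}^B\FDR(R_b),
\]
which is at most $\alpha$ if every run controls FDR at $\alpha$.
Always-selected indices receive one and never-selected indices receive zero.
\item For a run $R$ at a possibly random level $\Lambda>0$, take
$\Omega=\alpha/\{\Lambda(1\vee|R|)\}$ and the ramp $g_\rho$. Then
\[
 \sFDR(A)\leq\alpha\,\E[\FDP_N(R)/\Lambda].
\]
For a batch at fixed levels $\lambda_b$ with
$\rho=B^{-1}\sum_b\alpha/\lambda_b-1>0$, the last sentence of (i) holds as
well.
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute the weights in \eqref{eq:main}, noting that $\Omega|R|\leq1$
in~(i). If some index is always selected, no run is empty. Then $s(D)=1$
in~(i) and $s(D)=1+\rho$ in~(ii), so the ramp equals one.
\end{proof}

\begin{remark}[The scalar conditions are necessary]
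If $d\neq0$ and $a\in[0,1]^m$ satisfy $\pi(a)=\pi(d)$, then $a=d/t$ for some
$t>0$, and this $t$ satisfies \eqref{eq:scalar}. So \eqref{eq:scalar}
describes every rescaling that preserves the shares. Lemma~12.1 of
\citet{R26} gives this description in other coordinates, for use in
optimization.
\end{remark}

\section{Stable-BH and Stable-eBH}\label{sec:bh}

For $p\in[0,\infty]^m$ and $\lambda\in(0,1]$, let $k$ be the largest element
of $\{0,\ldots,m\}$ such that at least $k$ coordinates satisfy
$p_j\leq\lambda k/m$. The BH set is $R_\lambda(p)=\{j:p_j\leq\lambda k/m\}$.
Maximality gives $|R_\lambda(p)|=k$, which is coordinatewise nonincreasing in
$p$. The e-BH set for $e\in[0,\infty)^m$ is the BH set for $p_j=1/e_j$.

\subsection{At most one fixed point}

For p-values $\bm P\in[0,1]^m$, we make the assumptions of \citet{R26} for
each $i\in N$. First, $\Prob(P_i\leq u)\leq u$ for all $u\in[0,1]$
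(superuniformity). Second, for each coordinatewise increasing set $G$, the
probability $\Prob(\bm P\in G\mid P_i\leq u)$ is nondecreasing in $u$ where it
is defined (positive regression dependence, or PRDS). The next lemma is the
finite case of the dependency control inequality of \citet{BR08}.

\begin{lemma}[Dependency control]\label{lem:prds}
Under these assumptions, let $i\in N$, let $0<c\leq1/m$, and let $K\in[m]$ be
a nonincreasing function of $\bm P$. Then $\E[\one\{P_i\leq cK\}/K]\leq c$.
\end{lemma}

\begin{proof}
Let $k$ range over the elements of $[m]$ with $\Prob(P_i\leq ck)>0$. By PRDS,
$F_k(j)=\Prob(K\leq j\mid P_i\leq ck)$ is nondecreasing in $k$. For a single
uniform variable $V$ on $(0,1)$, the quantiles
$K_k=\min\{j:F_k(j)\geq V\}$ have laws $F_k$ and are nonincreasing in $k$. So
$K_k=k$ for at most one $k$, and
\[
 \E\frac{\one\{P_i\leq cK\}}{K}
 =\sum_k\frac{\Prob(P_i\leq ck)}{k}\,\Prob(K_k=k)
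 \leq c\sum_k\Prob(K_k=k)\leq c.\qedhere
\]
\end{proof}

\subsection{Validity, continuity, and the binary limit}

Fix $\alpha,\delta\in(0,1)$, and put $L=\alpha(1-\delta)$ and
$H=1\wedge\{\alpha(1+\delta)\}$. Let $\Lambda=L+(H-L)V$, where $V$ is uniform
on $(0,1)$ and independent of the data. Since $\Lambda$ is nondegenerate with
mean at most $\alpha$, Jensen's inequality gives
$\rho:=\E[\alpha/\Lambda]-1>0$. \emph{Stable-BH} is the allocation of
Corollary~\ref{cor:main}(ii) for the BH set $R_\Lambda$ and this $\rho$.
\emph{Stable-eBH} uses the e-BH set instead. The single-sort formula of
\citet{R26} evaluates the certificate in closed form, but we do not need it.

\begin{theorem}[Stable-BH and Stable-eBH]\label{thm:bh}
Under superuniformity and PRDS, Stable-BH has $\sFDR\leq\alpha|N|/m$. For any
nonnegative inputs $E_1,\ldots,E_m$, Stable-eBH has
$\sFDR\leq(\alpha/m)\sum_{i\in N}\E[E_i]$. For fixed $\delta$, both
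allocations are jointly continuous in the input and $\alpha$. If the binary
procedure selects the same set $r$ at all levels near $\alpha$, the
allocation is the indicator of $r$ for all small $\delta$.
\end{theorem}

The second bound is at most $\alpha|N|/m$ for e-values. It is at most
$\alpha$ for compound e-values, which by definition satisfy
$\sum_{i\in N}\E[E_i]\leq m$.

\begin{proof}
Fix $\lambda$ and put $K=1\vee|R_\lambda|$. For BH, $i\in R_\lambda$ implies
$P_i\leq\lambda K/m$, so Lemma~\ref{lem:prds} gives
$\E[\one\{i\in R_\lambda\}/(\lambda K)]\leq1/m$ for $i\in N$. For e-BH, the
same implication gives $\one\{i\in R_\lambda\}/(\lambda K)\leq E_i/m$. Sum
over $N$, average over $\lambda$, and apply Corollary~\ref{cor:main}(ii).

The set $R_\Lambda$ is determined by finitely many comparisons,
$mp_j\leq\Lambda k$ for BH and $m\leq\Lambda ke_j$ for e-BH, with
$j,k\in[m]$. At a given input and $\alpha$, for almost every $V$ none is an
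equality, so $R_\Lambda$ is locally constant there. Since
$\alpha/\Lambda\leq1/(1-\delta)$, bounded convergence makes the certificate
and $\rho$ continuous. The lift is continuous by Theorem~\ref{thm:main}.

In the last assertion, $R_\Lambda=r$ for all small $\delta$. Indices in $r$
are then always selected, and the others never are. If $r\neq\varnothing$,
then $s(D)=\E[\alpha/\Lambda]=1+\rho$, so Theorem~\ref{thm:main} gives the
indicator of $r$. If $r=\varnothing$, it gives zero.
\end{proof}

\section{Stable knockoffs}\label{sec:kn}

Fix $\beta\in(0,1)$. For $w\in\R^m$ and $t>0$, let $n_+(t)$ count the
coordinates with $w_j\geq t$, and let $n_-(t)$ count those with $w_j\leq-t$.
Let $t$ range over the nonzero values of $|w_j|$, with
$\min\varnothing=\infty$, and define
\begin{align}
 T(w)&=\min\{t:1+n_-(t)\leq\beta\,n_+(t)\},
 &R(w)&=\{j:w_j\geq T(w)\},\label{eq:T}\\
 T^\circ(w)&=\min\{t:n_-(t)\leq\beta\,(1+n_+(t))\},
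 &M(w)&=\{j:w_j\leq-T^\circ(w)\}.\label{eq:Tcirc}
\end{align}
The first line is knockoff+ at level $\beta$. The second is used only in the
proof. Write $\ell(w)=\#\{j:w_j\leq-T(w)\}$, and let $\sigma_iw$ be $w$ with
the sign of coordinate $i$ reversed.

The usual assumption on knockoff statistics $W$ is that the nonzero null
signs are independent and fair, given all magnitudes and the non-null scores.
We use only its consequence
\begin{equation}\label{eq:flip}
 \sigma_iW\text{ has the same law as }W\qquad(i\in N).
\end{equation}

\subsection{Moving the plus one}

\begin{lemma}[Flip identity]\label{lem:flip}
For every $w\in\R^m$ and $i\in[m]$,
\begin{equation}\label{eq:pointwise}
 \frac{\one\{i\in R(w)\}}{1+\ell(w)}
 =\frac{\one\{i\in M(\sigma_iw)\}}{1\vee|M(\sigma_iw)|}.
\end{equation}
Consequently, under \eqref{eq:flip}, every $S\subseteq N$ satisfies
\begin{equation}\label{eq:budget}
 \E\left[\frac{|R(W)\cap S|}{1+\ell(W)}\right]
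 =\E\bigl[\FDP_S(M(W))\bigr]\leq1-2^{-|S|}.
\end{equation}
\end{lemma}

\begin{proof}
For $0<t\leq w_i$, the flip raises $n_-(t)$ by one and lowers $n_+(t)$ by
one. On this range, the inequality in \eqref{eq:T} for $w$ is therefore the
inequality in \eqref{eq:Tcirc} for $\sigma_iw$. So $T(w)$ and
$T^\circ(\sigma_iw)$ either both exceed $w_i$, or are equal and at most
$w_i$. In the first case both sides of \eqref{eq:pointwise} vanish. In the
second, both numerators are one and $|M(\sigma_iw)|=1+\ell(w)$.

Take expectations, drop $\sigma_i$ by \eqref{eq:flip}, and sum over $S$ to get
the equality in \eqref{eq:budget}. The proportion $\FDP_S(M(W))$ is at most
one, and it vanishes on the event that $W_i\geq0$ for all $i\in S$. This
event has probability at least $2^{-|S|}$, because its $2^{|S|}$ images under
sign changes in $S$ are equally likely and cover $\R^m$.
\end{proof}

The lemma allows ties and zero scores.

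\begin{example}[Two nulls]
Take $\beta=1/2$, $S=N=\{1,2\}$, and four equally likely score vectors:
\[
\begin{array}{c|cccc}
 w&(2,1)&(2,-1)&(-2,1)&(-2,-1)\\\hline
 R(w)&\{1,2\}&\varnothing&\varnothing&\varnothing\\
 M(w)&\varnothing&\{2\}&\{1\}&\varnothing
\end{array}
\]
The ratio on the left of \eqref{eq:budget} takes the values $2,0,0,0$. The
flips spread these two units over the neighboring sign patterns, giving the
proportions $0,1,1,0$. Both have mean $1/2$.
\end{example}

\begin{remark}[The Barber--Cand\`es ratio]
For $i\in S$, the proof of \eqref{eq:pointwise} is unchanged if both
denominators count only indices in $S$. Hence, for $S\subseteq N$,
\[
 \E\left[\frac{|R(W)\cap S|}{1+\#\{j\in S:W_j\leq-T(W)\}}\right]
 =\Prob\bigl(M(W)\cap S\neq\varnothing\bigr).
\]
The expectation that \citet{BC15} bound by optional stopping is thus the
probability of an explicit event.
\end{remark}

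\subsection{Validity, continuity, and the binary limit}

Fix $\alpha\in(0,1)$ and $h,\rho>0$. Let $U$ be uniform on $[-1,1]^m$ and
independent of $W$. The \emph{stable knockoff} allocation is
\begin{equation}\label{eq:kn}
 a(w)=\cL_{g_\rho}(d(w)),\qquad
 d_i(w)=\alpha\,\E\left[\frac{\one\{i\in R(w+hU)\}}{1+\ell(w+hU)}\right].
\end{equation}
Call $w$ \emph{generic} if its magnitudes are nonzero and distinct.

\begin{theorem}[Stable knockoffs]\label{thm:kn}
Under \eqref{eq:flip}, $\sFDR(a(W))\leq\alpha(1-2^{-|N|})\leq\alpha$. The
same bound holds if the expectation in \eqref{eq:kn} is replaced by an
average over a fixed number of independent copies of $U$. The map $a$ in
\eqref{eq:kn} is continuous on $\R^m$. If $w$ is generic and
$\beta=\alpha/(1+\rho)$, then $a(w)$ is the indicator of $R(w)$ for all small
$h$.
\end{theorem}

\begin{proof}
The vector $W+hU$ satisfies \eqref{eq:flip}, since $W$ and $U$ do and are
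independent. Apply Theorem~\ref{thm:main} to the run $R(W+hU)$ with weight
$\Omega=\alpha/\{1+\ell(W+hU)\}$, or to a batch of such runs.
Lemma~\ref{lem:flip} bounds the right side of \eqref{eq:main} by
$\alpha(1-2^{-|N|})$.

The pair $(R,\ell)$ depends only on the signs and the order of the
magnitudes, so it is constant near each generic point. For every $w$, the
point $w+hU$ is almost surely generic. Bounded convergence makes $d$
continuous, and hence so is $a$.

If $w$ is generic and $h$ is small, every perturbation returns $R(w)$ and
$\ell(w)$. When $R(w)\neq\varnothing$, \eqref{eq:T} gives
$s(d)=\alpha|R(w)|/\{1+\ell(w)\}\geq\alpha/\beta=1+\rho$, so
Theorem~\ref{thm:main} gives the indicator of $R(w)$. When
$R(w)=\varnothing$, it gives zero.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} lists what has been replaced.

\begin{table}[htbp]
\centering\small
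\begin{tabular}{@{}p{.15\textwidth}p{.48\textwidth}p{.29\textwidth}@{}}
\toprule
Step&Earlier argument&Argument here\\\midrule
Lifting&Separate proofs for the wrapper and the continuous lift, with
continuity checked at $s=1$ and $d=0$ \citep{R26}
&The formula \eqref{eq:t} and the scalar relations \eqref{eq:scalar}\\[4pt]
BH bound&Telescoping sum \citep{FDR09}&At most one fixed point\\[4pt]
Knockoff bound&Supermartingale, optional stopping, and a binomial identity
\citep{BC15,R26}, or a threshold for each feature and a coincidence lemma
\citep{BCS20}&The pointwise identity \eqref{eq:pointwise}\\[4pt]
Continuity of certificates&Sorted formulas and ties for BH and e-BH, and
$L^1$ continuity of translation for knockoffs \citep{R26}
&Bounded convergence\\
\bottomrule
\end{tabular}
\caption{Ingredients of the earlier proofs and of the present ones.}
\label{tab:compare}
\end{table}

The savings are unequal. For the elementary wrapper taken alone, the proof in
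\citet{R26} is a few lines of algebra, and ours is not shorter. The gain in
Theorem~\ref{thm:main} is that an argument of about that length also gives
the general theorem, its continuity statement, and the endpoint properties.
The coupling in Lemma~\ref{lem:prds} is about as long as the telescoping sum,
and it is included so that no FDR theorem is assumed. The knockoff theorem
had the longest of the original proofs considered here. Its probabilistic
content now reduces to invariance under one sign flip and the fact that a
proportion is at most one.

\end{document}
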